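\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}

\title{\bf\Large The windows at which Shepp statistics obey the Gumbel law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $X$ be a centered Gaussian process with stationary increments whose variance function $\gamma$ is $C^2$ with positive derivative on $(0,\infty)$, is asymptotic to a multiple of $t^\alpha$ at zero for some $\alpha\in(0,2)$, and satisfies $\ddot\gamma(t)\to0$ at infinity. We determine the possible sets of window lengths for which the maximum of the Shepp statistic, with its usual normalization, converges to the Gumbel law. If $\ddot\gamma(t)\ln t\to0$, this set is $(0,\infty)$. If $\ddot\gamma(t)\ln t$ stays bounded, it is empty, a progression $\{T_0,2T_0,\dots\}$, or $(0,\infty)$. If $\ddot\gamma(t)\ln t$ is allowed to grow, however slowly, the possible sets are exactly the $F_{\sigma\delta}$ sets. In the last regime we also construct a process for which the Gumbel law holds at every rational window and fails, under every normalization, at every irrational one.

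\section{Introduction}

Whether the maximum of a stationary Gaussian process over a long interval has a Gumbel limit depends on how its covariance function $r(t)$ compares with $1/\ln t$. Berman (1964), for sequences, and Pickands (1969), for processes with $1-r(t)\sim|t|^\alpha$ at zero, obtained the limit
$$\Lambda(x)=\exp(-e^{-x})$$
under the condition $r(t)\ln t\to0$. Mittal and Ylvisaker (1975) showed that a positive limit of $r(t)\ln t$ adds an independent normal variable to the Gumbel variable. Leadbetter, Lindgren and Rootz\'en (1978) gave weaker sufficient conditions for the Gumbel law, of an averaged type. Li and Muirhead (2026) recently gave general conditions for a normal limit when $r(t)\ln t\to\infty$. For the classical theory, see Leadbetter et al.\ (1983) and Piterbarg (1996).

Let $X$ be a centered Gaussian process with stationary increments, $X(0)=0$ and variance function $\gamma(t)=\sigma^2(t)$. For a \emph{window} $T>0$ put
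$$Z(s,t)=X(s+t)-X(s),\qquad M_S(T)=\frac1{\sigma(T)}\max_{(s,t)\in[0,S]\times[0,T]}Z(s,t).$$
This is the maximum of the Shepp statistic. It was studied by Zholud (2008) for Brownian motion and by Hashorva and Tan (2013) for fractional Brownian motion (fBm). D\c{e}bicki, Hashorva and Ji (2016) found the tail asymptotics for a class of non-homogeneous fields that contains $Z$. From these, Tan (2017, Proposition 4.2) derived the Gumbel law for $M_S(T)$ as $S\to\infty$, under local assumptions and the condition
\begin{equation}\label{tan}
\ddot\gamma(t)(\ln t)^c\to0,\qquad t\to\infty,
\end{equation}
where $c=1$ or $c=1+\eps$ according to the local exponents. Tan and Zheng (2019) considered standardized increments under the assumption that $\ddot\gamma(t)\ln t$ has a finite limit.

Condition \eqref{tan} does not involve $T$. In this paper we ask what remains of the theorem when \eqref{tan} is relaxed, and we measure this by the set $\G$ of windows at which the Gumbel law holds with the usual constants. We assume that $\gamma$ is $C^2$ with $\dot\gamma>0$, that $\ddot\gamma$ vanishes at infinity, and that the local exponent $\alpha$ is less than $2$. There are then three regimes.
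\begin{itemize}
\item If $\ddot\gamma(t)=o(1/\ln t)$, then $\G=(0,\infty)$.
\item If $\ddot\gamma(t)=O(1/\ln t)$, then $\G$ is empty, a progression $\{T_0,2T_0,\dots\}$, or $(0,\infty)$, and all of these occur. For instance, the Gumbel law at the windows $1$ and $\sqrt2$ implies the Gumbel law at every window.
\item If we only require $\ddot\gamma(t)=O(\omega(t)/\ln t)$, for a given function $\omega(t)\to\infty$, then $\G$ can be any countable intersection of $F_\sigma$ sets, and nothing else.
\end{itemize}
The set on which a sequence of continuous functions tends to zero is always of the last type. Thus the rigidity of the second regime is lost entirely as soon as $\ddot\gamma(t)\ln t$ may be unbounded. In the third regime we also characterize the limiting error of the Gumbel approximation as a function of $T$. We know of no earlier result on the structure of $\G$.

For the second regime we prove that a mean square version of Berman's condition is necessary and sufficient, and we observe that the quantity involved is the fourth power of a subadditive function of $T$. Sufficiency is in the spirit of Leadbetter, Lindgren and Rootz\'en (1978). We use Gaussian interpolation with a smoothed maximum, as in Chatterjee (2005), and hypercontractivity, which was applied to maxima by Chatterjee (2014) and Li and Muirhead (2026). For the third regime we add to an fBm a sequence of small, nearly periodic components. Each acts on the maximum like the partition function of Derrida's (1981) random energy model, at a temperature that we can prescribe as a function of $T$. We work near the critical temperature, where the partition function is asymptotically a deterministic fraction of its mean; at the critical point this is a result of Bovier, Kurkova and L\"owe (2002).

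Section 2 contains the assumptions and the tail asymptotics that we quote. The main results are in Section 3 and examples are in Section 4. Section 5 is devoted to the proofs, and Section 6 contains two auxiliary lemmas.

\section{Preliminaries}

We call a centered Gaussian process $X$ with continuous paths, stationary increments and $X(0)=0$ \emph{admissible} if its variance function satisfies the following assumptions.

\medskip
{\bf Assumption S1:} $\gamma\in C^2(0,\infty)$, $\dot\gamma(t)>0$ for all $t>0$, and $\ddot\gamma(t)\to0$ as $t\to\infty$.

{\bf Assumption S2:} $\gamma(t)=a_0t^\alpha(1+o(1))$ as $t\downarrow0$, for some $a_0>0$ and $\alpha\in(0,2)$.

\medskip\noindent
Up to scaling, this is the case $\beta=1$, $\alpha<2$ of the local assumptions C1 and C2 of Tan (2017), imposed at every window. That paper also asks for $\ddot\gamma(T)\neq0$, which we do not require. For $v>t$,
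\begin{equation}\label{cov}
\Cov(Z(0,t),Z(v,t'))=\frac12\int_0^t\!\!\int_0^{t'}\ddot\gamma(v+y-x)\,dy\,dx .
\end{equation}

Let $\Phi$ be the standard normal distribution function, $\Psi=1-\Phi$, and let $B_\alpha$ be an fBm with variance $|t|^\alpha$. Let $\mathcal H_\alpha$ be the Pickands constant. For $x>0$ put
$$\mathcal M(x)=\lim_{L_2\to\infty}\lim_{L_1\to\infty}\frac1{L_1}E\exp\Big(\max_{[0,L_1]\times[0,L_2]}\big[\sqrt2\widetilde B_1(s)+\sqrt2B_1(t-s)-s-|t-s|-xt\big]\Big),$$
where $\widetilde B_1$ is an independent copy of $B_1$. The following is a special case of parts (i), (ii) and (iv) of Theorem 2.2 of D\c{e}bicki et al.\ (2016), who also show that $\mathcal M(x)\in(0,\infty)$.

\begin{theo}\label{dhj}
Let $\alpha\in(0,2)$ and $a,b,L,h>0$. Let $\eta_a$ be a continuous centered homogeneous Gaussian field with covariance function $\exp(-|as|^\alpha-|a(s-\tau)|^\alpha)$. Then, as $u\to\infty$,
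$$P\Big(\max_{(s,\tau)\in[0,L]\times[0,h]}\frac{\eta_a(s,\tau)}{1+b\tau}>u\Big)=L\,\K(a,b)u^q\Psi(u)(1+o(1)),$$
where $q=\max(4/\alpha-2,\,2/\alpha)$ and
$$\K(a,b)=\begin{cases}a^2\mathcal H_\alpha^2/b,&\alpha<1,\\ a\mathcal M(b/a),&\alpha=1,\\ 2^{1/\alpha}a\mathcal H_\alpha,&\alpha>1.\end{cases}$$
\end{theo}

The function $\mathcal M$ is a finite limit of convex functions, so $\K$ is continuous in all three cases. For admissible $X$ and $S\ge2$ set
$$\K_T=\K\Big(\Big(\frac{a_0}{2\gamma(T)}\Big)^{1/\alpha},\frac{\dot\gamma(T)}{2\gamma(T)}\Big),\qquad a_S=\sqrt{2\ln S},\qquad b_S(T)=a_S+a_S^{-1}\ln\big((2\pi)^{-1/2}\K_Ta_S^{q-1}\big).$$
These are the normalizing constants of Tan (2017). Define
$$d_S(X,T)=\sup_{x\in\R}\big|P\big(a_S(M_S(T)-b_S(T))\le x\big)-\Lambda(x)\big|,\qquad \G(X)=\Big\{T>0:\lim_{S\to\infty}d_S(X,T)=0\Big\}.$$
Let $\G^*(X)\supset\G(X)$ be the set of $T$ for which $a'_S(M_S(T)-b'_S)$ converges in law to $\Lambda$ for \emph{some} constants $a'_S>0$ and $b'_S$.

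We shall use two elementary bounds. Since $\Lambda$ is $1$-Lipschitz, the Kolmogorov distances $d(\xi),d(\xi')$ from the laws of two random variables to $\Lambda$ satisfy
\begin{equation}\label{cont}
|d(\xi)-d(\xi')|\le\eps+P(|\xi-\xi'|>\eps),\qquad\eps>0 .
\end{equation}
In particular $d_S(X,T)$ is jointly continuous in $(S,T)$. Next, let $V$ be a continuous centered Gaussian field on a compact set, with variance at most $1-c$ and $E\max V\le C$. Gaussian concentration gives, for $u>0$ and $y\in\R$,
\begin{equation}\label{borell}
P(\max V>u-y/u)\le e^{y-u^2}Ee^{u\max V}\le\exp\big(y+Cu-(1+c)u^2/2\big).
\end{equation}

\section{Main Results}

The first theorem covers the decay rates up to and including $1/\ln t$.

\begin{theo}\label{rigid}
Let $X$ be admissible.

(i) If $\ddot\gamma(t)\ln t\to0$ as $t\to\infty$, then $\G(X)=(0,\infty)$.

(ii) If $\ddot\gamma(t)\ln t=O(1)$ as $t\to\infty$, then $\G(X)=\G^*(X)$, and this set is $\emptyset$, $(0,\infty)$, or $\{T_0,2T_0,\dots\}$ for some $T_0>0$.
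\end{theo}

All these sets occur, for every $\alpha$; see Proposition \ref{lattice}. The examples in this paper have the form
\begin{equation}\label{form}
X(t)=B_\alpha(t)+\int_0^t\zeta(s)\,ds,
\end{equation}
where $\zeta$ is a measurable centered stationary Gaussian process, independent of $B_\alpha$, with continuous covariance function $r$. Then $\ddot\gamma(t)=\alpha(\alpha-1)t^{\alpha-2}+2r(t)$.

Fix $\alpha\in(0,2)$ and any function $\omega:[1,\infty)\to[1,\infty)$ with $\omega(t)\to\infty$. Let $\X(\alpha,\omega)$ be the class of admissible processes \eqref{form} such that
$$|r(t)|\ln t\le\omega(t),\qquad t\ge1 .$$

\begin{theo}\label{universal}
For a function $D:(0,\infty)\to[0,1]$ the following are equivalent.

(a) $D=\limsup_k\phi_k$ pointwise, for some continuous functions $\phi_k:(0,\infty)\to[0,1]$.

(b) There is an admissible $X$ such that $\limsup_{S\to\infty}d_S(X,T)=D(T)$ for all $T>0$.

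(c) There is such an $X$ in $\X(\alpha,\omega)$.

\noindent Consequently, $\G(X)$ is an $F_{\sigma\delta}$ set for every admissible $X$, and every $F_{\sigma\delta}$ subset of $(0,\infty)$ equals $\G(X)$ for some $X\in\X(\alpha,\omega)$.
\end{theo}

Theorem \ref{universal} concerns the constants $a_S,b_S(T)$, and we make no claim about $\G^*$ for the processes it provides. The next theorem shows that the hypothesis of Theorem \ref{rigid}(ii) is sharp for $\G^*$ as well. Put
$$\delta_T(v)=\sup\{|\Cov(Z(s,t),Z(s',t'))|:\ |s-s'|\ge v,\ t,t'\in[0,T]\}.$$

\begin{theo}\label{groups}
For every sequence of positive numbers $\nu_k$ there is $X\in\X(\alpha,\omega)$ such that
$$\G(X)=\G^*(X)=\Big\{T>0:\lim_{k\to\infty}\sin(\pi\nu_kT)=0\Big\},$$
and $\delta_T(v)=O(1/\ln v)$ as $v\to\infty$ for every $T>0$.
\end{theo}

{\bf Remark 3.1:} For admissible processes, \eqref{tan} has $c=1+\eps$ when $\alpha\le1$, and Theorem \ref{rigid}(i) removes the $\eps$. Theorem \ref{groups} shows that in Theorem \ref{rigid}(ii) the bound on $\ddot\gamma$ cannot be replaced by the same bound on the covariances of $Z$.

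\section{Applications}

We first consider an integrated process with an oscillating covariance at the critical rate. The oscillation is invisible exactly when the window is a whole number of periods.

\begin{pro}\label{lattice}
Let $\alpha\in(0,2)$ and $\nu\ge0$, and let $X$ be given by \eqref{form} with
$$r(t)=e^{-|t|}+\frac{\eps\cos\nu t}{\ln(e+|t|)}.$$
For small $\eps>0$, the process $X$ is admissible and $\ddot\gamma(t)\ln t=O(1)$. If $\nu=0$, then $\G(X)=\emptyset$. If $\nu=2\pi/T_0$, then $\G(X)=\{T_0,2T_0,\dots\}$.
\end{pro}

{\bf Remark 4.1:} Formula \eqref{osc} below shows that in this example the maximal correlation of $Z$ at distances at least $v$, multiplied by $\ln v$, has a positive limit for every $T$. Such a limit therefore does not by itself exclude the Gumbel law, contrary to what is suggested in Remark 3.1 of Tan (2017).

\medskip
Beyond the critical rate, the Gumbel law can depend on the arithmetic nature of the window.

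\begin{pro}\label{rational}
There is $X\in\X(\alpha,\omega)$ with $\G(X)=\G^*(X)=\mathbb Q\cap(0,\infty)$. The same holds with $\mathbb Q$ replaced by any nonzero countable subgroup of $\R$, such as the real algebraic numbers.
\end{pro}

{\bf Example 4.1:} Every $F_\sigma$ set and every $G_\delta$ set is $F_{\sigma\delta}$. By Theorem \ref{universal}, the class $\X(\alpha,\omega)$ contains processes for which $\G(X)$ is $\{1\}$, the complement of $\{1\}$, a Cantor set, or the set of positive irrational numbers. The choice $\phi_k(T)=e^{-k|T-1|}$ gives a process with $d_S(X,T)\to0$ for every $T\ne1$, while $\limsup_Sd_S(X,1)=1$, the largest possible value.

\section{Proofs}

\subsection{Block estimates}

The construction of examples needs estimates that are stable under small changes of the process and of the window. We therefore work along sequences.

Fix an admissible $X$ and $T>0$, and put $\mu(u)=\K_Tu^q\Psi(u)$. Let $T_n\to T$. Let $X_n=X+\int_0^\cdot\zeta_n$ be admissible, where $\zeta_n$ is a centered stationary Gaussian process with continuous covariance, independent of $X$, and $\Var\zeta_n(0)\to0$. The choice $\zeta_n=0$ is allowed. The variance function $\gamma_n=\sigma_n^2$ of $X_n$ satisfies
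\begin{equation}\label{pert}
\sup_{t>0}\Big(t^{-2}|\gamma_n(t)-\gamma(t)|+t^{-1}|\dot\gamma_n(t)-\dot\gamma(t)|+|\ddot\gamma_n(t)-\ddot\gamma(t)|\Big)\to0 .
\end{equation}
Set $U(s,t)=(X_n(s+t)-X_n(s))/\sigma_n(T_n)$. The expected maximum of $U$ on a bounded rectangle is bounded in $n$.

\begin{lem}\label{tail}
(i) For each $\eps>0$ there is $c\in(0,1)$ such that, for large $n$, $\Cov(U(s,t),U(s',t'))\le1-c$ whenever $|s-s'|\ge\eps$ and $t,t'\in[0,T_n]$.

(ii) Fix $L>0$ and $h\in(0,T)$, and let $I$ be either $[0,L]\times[0,T_n]$ or $[0,L]\times[T_n-h,T_n]$. Then $P(\max_IU>v)=L\mu(v)(1+o(1))$ as $\min(n,v)\to\infty$.
\end{lem}

\pf{Proof} (i) Otherwise, along a subsequence, $\Cov(U(0,t_n),U(v_n,t'_n))\to1$ with $v_n\ge\eps$ and $t_n,t_n'\le T_n$. By \eqref{cov}, \eqref{pert} and {\bf S1}, the $v_n$ are bounded. At a limit point we get $\Cov(Z(0,t),Z(v,t'))=\gamma(T)$ with $v\ge\eps$ and $t,t'\le T$. Since $\gamma$ is strictly increasing, this forces $t=t'=T$ and $Z(0,T)=Z(v,T)$ a.s. By stationarity, $Z(0,T)=Z(jv,T)$ for all $j\ge1$. This contradicts \eqref{cov} and $\ddot\gamma\to0$.

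(ii) Let $a,b$ be the two arguments of $\K$ in the definition of $\K_T$. Take $s,s',\tau,\tau'\in[0,h_0]$ with $h_0$ small, and put $x_1=|s-s'|$ and $x_2=|(s-\tau)-(s'-\tau')|$. Up to normalization, $U(s,T_n-\tau)-U(s',T_n-\tau')$ is a difference of two increments of $X_n$, over intervals of lengths $x_1,x_2$ at distance close to $T$. By \eqref{cov}, their covariance is $O(x_1x_2)$. Also $|\tau-\tau'|\le x_1+x_2$. Hence
$$1-\operatorname{Corr}\big(U(s,T_n-\tau),U(s',T_n-\tau')\big)=\frac{\gamma_n(x_1)+\gamma_n(x_2)+O(x_1^2+x_2^2)}{2\sigma_n(T_n-\tau)\sigma_n(T_n-\tau')}.$$
Fix $\eps\in(0,1)$. Since $\alpha<2$, for small $h_0<h$ and large $n$ this correlation lies between those of $\eta_{(1+\eps)a}$ and $\eta_{(1-\eps)a}$. Moreover,
$$1+(1-\eps)b\tau\le\sigma_n(T_n)/\sigma_n(T_n-\tau)\le1+(1+\eps)b\tau .$$
For fixed $L'\le h_0$, Slepian's inequality and Theorem \ref{dhj} place the probability of exceeding $v$ on $[0,L']\times[T_n-h_0,T_n]$ between the two quantities
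$$L'\,\K\big((1\pm\eps)a,(1\mp\eps)b\big)v^q\Psi(v)(1+o(1)).$$
By \eqref{borell}, the region $t\le T_n-h_0$ contributes $o(\mu(v))$.

Now cut $[0,L]$ into equal intervals of length at most $h_0$. The union bound gives the upper estimate. For the lower estimate, shorten each interval by the factor $1-\eps$ and use Bonferroni's inequality. A simultaneous exceedance on two of the resulting rectangles has probability $o(\mu(v))$, by (i) and \eqref{borell} applied to the field $(U(z)+U(z'))/2$. Finally let $\eps\to0$ and use the continuity of $\K$. $\Box$

\medskip
Let $S=S_n\to\infty$ and $u=u_n\to\infty$ satisfy $S\mu(u)\to\lambda\in(0,\infty)$, so that $u^2\sim2\ln S$. For $0<h<\min(1,T)/2$ define the blocks
$$I_j=[jh,(j+1)h-h^2]\times[T_n-h,T_n],\qquad 0\le j<m:=\lfloor S/h\rfloor .$$
In the block estimates, $o(1)$ refers to $n\to\infty$ with $h$ fixed. Constants denoted by $C$ or hidden in $O(\cdot)$ depend neither on $n$ nor on $h$, but the meaning of ``large $n$'' may depend on $h$.

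For a field $V$ write $V_j^*=\max_{I_j}V$, and put $p(y)=P(U_0^*>u-y/u)$. Then
\begin{equation}\label{p}
mp(y)\to(1-h)\lambda e^y\ \text{ locally uniformly},\qquad mp(y)\le2\lambda e^{|y|}\ \text{ for all $y\in\R$ and large $n$}.
\end{equation}
The limit follows from Lemma \ref{tail}. So does the bound for $0\le y\le3u^2/4$, since in that range $u-y/u\ge u/4$ and $\mu(u-y/u)\le(1+o(1))e^y\mu(u)$, because $q>1$. For $y<0$ the bound follows by monotonicity, and for $y>3u^2/4$ it follows from $e^y\ge S^{3/2+o(1)}$. By \eqref{p} and uniform integrability,
\begin{equation}\label{prand}
E\big|mp(\xi)-(1-h)\lambda e^\xi\big|^2\to0
\end{equation}
uniformly over any family of random variables $\xi$ for which $Ee^{3|\xi|}$ is bounded.

Call a pair $(i,j)$ \emph{far} if $|i-j|h>\sqrt S$, and \emph{close} if $0<|i-j|h\le\sqrt S$. Put
$$\Gamma_{ij}=u^2\max_{z\in I_i,\,z'\in I_j}|\Cov(U(z),U(z'))|,\qquad\Gamma=\frac1{m^2}\sum_{(i,j)\ \rm far}\Gamma_{ij}.$$
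In the rest of this subsection we assume that, for some $K>0$ independent of $h$ and for large $n$,
\begin{equation}\label{K}
\Gamma_{ij}\le K\quad\text{for all far pairs.}
\end{equation}
Let $\widetilde U$ be a field on $\bigcup_jI_j$, independent of $U$, whose restrictions to the blocks are independent and have the same laws as those of $U$. For $\theta\in[0,1]$ put
$$U^\theta=\sqrt\theta\,U+\sqrt{1-\theta}\,\widetilde U .$$
This field has the law of $U$ on each block, and the covariances between different blocks are multiplied by $\theta$.

\begin{lem}\label{pairs}
Let $P_{ij}^\theta(y)$ be the probability that $U^\theta$ exceeds $u-y/u$ on both $I_i$ and $I_j$. There is $c=c(h)>0$ such that, for large $n$ and all $\theta\in[0,1]$ and $y\in\R$,
$$P_{ij}^\theta(y)\le32e^{2K}\lambda^2m^{-2}e^{2|y|}\ \text{ for far pairs},\qquad\sum_{(i,j)\ \rm close}P_{ij}^\theta(y)\le S^{-c}e^{2|y|}.$$
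\end{lem}

\pf{Proof} Suppose that the covariances of $U$ between $I_i$ and $I_j$ are at most $\bar r$, where $\bar r\ge0$. Add to $U^\theta$ two independent $N(0,\bar r)$ variables, one on $I_i$ and one on $I_j$. Both are positive with probability $1/4$. Compare the resulting field with $\widetilde U+\sqrt{\bar r}\,\xi$, where $\xi$ is an independent standard normal variable. Lemma \ref{compare}(i) and \eqref{p} give
$$P_{ij}^\theta(y)\le4E\,p(y+u\sqrt{\bar r}\,\xi)^2\le32\lambda^2m^{-2}e^{2|y|+2u^2\bar r}.$$
For far pairs take $\bar r=K/u^2$.

By \eqref{cov}, \eqref{pert} and {\bf S1}, there is $L$ such that we may take $\bar r=1/20$ when $|i-j|h>L$. There are $S^{3/2+o(1)}$ close pairs of this kind, and together they contribute at most $S^{-3/10+o(1)}e^{2|y|}$. There remain $S^{1+o(1)}$ close pairs. By Lemma \ref{tail}(i) with $\eps=h^2$, and \eqref{borell} applied to $(U^\theta(z)+U^\theta(z'))/2$, each of them contributes at most $S^{-1-c'}e^y$ for some $c'=c'(h)>0$. $\Box$

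\begin{lem}\label{decouple}
Let $(w_j)_{0\le j<m}$ be a centered Gaussian vector with bounded variances, independent of $(U,\widetilde U)$, and put
$$F(\theta)=P\big((U^\theta)_j^*+w_j/u\le u\ \text{ for all }j\big).$$
If $\theta=\theta(h)$ satisfies $(1-\theta)\limsup_n\Gamma=O(h)$, then $F(1)-F(\theta)=O(h^{1/3})+o(1)$.
\end{lem}

\pf{Proof} Put $\eps=h^{1/3}$. Choose a smooth nonincreasing function $g$ that equals $1$ on $(-\infty,u]$ and $0$ on $[u+\eps/u,\infty)$, with $|g'|\le2u/\eps$. Let $G(\vartheta)=E\prod_jg((U^\vartheta)_j^*+w_j/u)$. By \eqref{prand}, for every $\vartheta\in[0,1]$,
$$0\le G(\vartheta)-F(\vartheta)\le\sum_jE\big[p(w_j)-p(w_j-\eps)\big]=O(\eps)+o(1).$$
Apply Lemma \ref{compare}(ii) conditionally on $(w_j)$, and then Lemma \ref{pairs}. This gives
$$|G(1)-G(\theta)|\le\frac4{\eps^2}\sum_{i<j}\Gamma_{ij}\int_\theta^1E\,P_{ij}^\vartheta\big(\max(w_i,w_j)\big)\,d\vartheta\le\frac C{\eps^2}\big((1-\theta)\Gamma+u^2S^{-c}\big),$$
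which is $O(h^{1/3})+o(1)$. $\Box$

\begin{lem}\label{transfer}
Suppose that $\limsup_n\Gamma=O(h)$. Let $W(s,t)=\int_s^{s+t}\xi_n$, where $\xi_n$ is a centered stationary Gaussian process, independent of $U$, with continuous covariance and with variance bounded in $n$. Then
$$P\Big(\max_{[0,S]\times[0,T_n]}(U+W/u)\le u\Big)-E\exp\Big(-\frac\lambda S\int_0^Se^{W(s,T_n)}ds\Big)\to0 .$$
\end{lem}

\pf{Proof} By Jensen's inequality, the average of $|\xi_n|$ over an interval has exponential moments of every order, bounded uniformly in $n$ and in the interval.

The part of $[0,S]\times[0,T_n]$ outside the blocks is covered by $m$ translates of $[0,h^2]\times[0,T_n]$, $m$ translates of $[0,h]\times[0,T_n-h]$, and one translate of $[0,h]\times[0,T_n]$. By the proof of \eqref{p} and by \eqref{borell}, the probability that $U$ exceeds $u-y/u$ on such a rectangle is at most
$$2\lambda he^{|y|}/m,\qquad S^{-1-c}e^{|y|},\qquad 2\lambda e^{|y|}/m,$$
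respectively, for some $c=c(h)>0$. On each rectangle, $|W|$ is at most the integral of $|\xi_n|$ over an interval of length $T+1$. Conditioning on $\xi_n$, we see that deleting all these rectangles changes the probability by $O(h)+o(1)$.

Put $w_j=W(jh,T_n)$, and let $\chi_j$ be the maximum of $|W-w_j|$ on $[jh,(j+1)h]\times[T_n-h,T_n]$. Then $\chi_j$ is at most the integral of $|\xi_n|$ over two intervals of lengths $h$ and $2h$, so $\chi_j/h$ has bounded exponential moments. By \eqref{prand}, replacing $W$ by $w_j$ on each $I_j$ changes the probability by at most
$$\sum_jE\big[p(w_j+\chi_j)-p(w_j-\chi_j)\big]=O(h)+o(1).$$
By Lemma \ref{decouple} with $\theta=0$, the probability in the statement thus equals $E\prod_j(1-p(w_j))+O(h^{1/3})+o(1)$.

The product differs from $\exp(-\sum_jp(w_j))$ by at most $\sum_jp(w_j)^2$, whose mean is $O(1/m)$. By \eqref{prand} and the bound on $\chi_j$,
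$$E\Big|\sum_jp(w_j)-\frac\lambda S\int_0^Se^{W(s,T_n)}ds\Big|=O(h)+o(1).$$
Let $n\to\infty$ and then $h\to0$. $\Box$

\subsection{The critical rate}

In this subsection $X_n=X$, $T_n=T$, and $S=S_n$ is an arbitrary sequence tending to infinity. The level $u=b_S(T)+x/a_S$ corresponds to $\lambda=e^{-x}$. If $\delta_T(v)=O(1/\ln v)$, then \eqref{K} holds with a constant $K$ that does not depend on $x$. By \eqref{cov}, this is the case when $\ddot\gamma(t)\ln t=O(1)$.

\begin{lem}\label{types}
If $X$ is admissible, $\delta_T(v)=O(1/\ln v)$ and $T\in\G^*(X)$, then $T\in\G(X)$.
\end{lem}

\pf{Proof} Let $F_S(x)=P(M_S(T)\le b_S(T)+x/a_S)$. Bound $1-F_S(x)$ from above by the union bound over intervals of length one. Bound it from below by Bonferroni's inequality over the blocks, and let $h\to0$. Lemmas \ref{tail} and \ref{pairs} give, for all $x$,
\begin{equation}\label{bonf}
e^{-x}-32e^{2K}e^{-2x}\le\liminf_n(1-F_S(x))\le\limsup_n(1-F_S(x))\le e^{-x}.
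\end{equation}
Since $T\in\G^*(X)$, there are $e_S>0$ and $e'_S$ such that $F_S(x)-\Lambda(e_Sx+e'_S)\to0$ uniformly in $x$. Applying \eqref{bonf} at two large values of $x$ shows that $e_S$ and $e'_S$ are bounded. By \eqref{bonf} again, any limit point $(e_0,e_0')$ satisfies $1-\Lambda(e_0x+e_0')\sim e^{-x}$ as $x\to\infty$. Hence $(e_0,e'_0)=(1,0)$. $\Box$

\medskip
Let $R_T$ be the covariance function of the stationary process $Z(\cdot,T)$, and put
$$Q_S(T)=\frac{(\ln S)^2}{S^2}\int_0^S\!\!\int_0^SR_T(s-s')^2\,ds\,ds' .$$

\begin{lem}\label{criterion}
Let $X$ be admissible with $\ddot\gamma(t)\ln t=O(1)$. Then $T\in\G(X)$ if and only if $Q_S(T)\to0$ as $S\to\infty$.
\end{lem}

\pf{Proof} Put $f=u^2R_T/\gamma(T)$. Let $(i,j)$ be far, $z\in I_i$, $z'\in I_j$, $s\in[ih,(i+1)h]$ and $s'\in[jh,(j+1)h]$. Then
\begin{equation}\label{flat}
u^2\Cov(U(z),U(z'))=f(s-s')+O(h).
\end{equation}
Indeed, by \eqref{cov}, the two quantities are integrals of the same bounded function over two rectangles whose symmetric difference has area $O(h)$.

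\underline{Sufficiency.} By \eqref{flat} and the Cauchy--Schwarz inequality, $\Gamma\le C(Q_S(T)^{1/2}+h)$. Lemma \ref{transfer} with $W=0$ gives the Gumbel law.

\underline{Necessity.} Let $T\in\G(X)$ and take $u=b_S(T)$, so that $\lambda=1$. We first show that a conditional mean of the number of exceedances is nearly constant. We then bound its second moment from below in terms of $f$.

Let $U',U''$ be independent copies of $U$, and let
$$\mathsf P_\theta\varphi(U)=E\big[\varphi(\sqrt\theta\,U+\sqrt{1-\theta}\,U')\,\big|\,U\big]$$
be the Ornstein--Uhlenbeck operators. They preserve expectations, satisfy $\mathsf P_\theta\mathsf P_{\theta'}=\mathsf P_{\theta\theta'}$, and obey Nelson's (1973) inequality
$$\|\mathsf P_\theta\varphi\|_k\le\|\varphi\|_{1+\theta(k-1)},\qquad k>1 .$$
For $y\in\R$ let $\mathcal N^y$ be the number of blocks on which $U$ exceeds $u-y/u$, and put
$$\pi_j=P\big((U^\theta)_j^*>u-y/u\,\big|\,U\big),\qquad\Pi_\theta^y=\sum_j\pi_j .$$
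Since $\widetilde U$ and $U'$ have the same law on each block, $\Pi_\theta^y=\mathsf P_\theta\mathcal N^y$. For fixed $\theta<1$, Nelson's inequality gives $\sum_jE\pi_j^2\le m\,p(y)^{2/(1+\theta)}\to0$. The blocks of $U^\theta$ are conditionally independent given $U$, so
$$P\big((U^\theta)^*_j\le u-y/u\ \text{ for all }j\big)=E\prod_j(1-\pi_j)=E\exp(-\Pi_\theta^y)+o(1).$$

Take $\theta=1-h$ and apply Lemma \ref{decouple} at the level $u-y/u$, with $w_j=0$. Its hypothesis holds because $\Gamma$ is bounded. As in the proof of Lemma \ref{transfer}, the region outside the blocks contributes $O(h)+o(1)$. Write $\Pi^y=\Pi^y_{1/2}=\mathsf P_{1/(2-2h)}\Pi^y_{1-h}$. Jensen's inequality and the assumed Gumbel law now give, for fixed $y$,
$$E\exp(-\Pi^y)\le E\exp(-\Pi^y_{1-h})=\exp(-e^y)+O(h^{1/3})+o(1).$$
On the other hand, $E\Pi^y\to(1-h)e^y$. The function $e^{-x}$ lies above its tangent at $x=e^y$, and the gap is bounded away from zero outside any neighbourhood of that point. Hence $\Pi^y\to e^y$ in probability, as $n\to\infty$ and then $h\to0$.

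By Nelson's inequality, \eqref{p} and Lemma \ref{pairs}, for large $n$ and all $y$,
$$\|\Pi^y\|_3\le\|\mathcal N^y\|_2\le Ce^{|y|}.$$
The convergence therefore holds in $L^2$. Let $\overline\Pi$ be the integral of $\Pi^y$ with respect to the $N(0,K)$ distribution in $y$. Minkowski's inequality and dominated convergence yield
\begin{equation}\label{conc}
\lim_{h\to0}\limsup_{n}\|\overline\Pi-e^{K/2}\|_2=0 .
\end{equation}

Let $\xi,\xi'$ be $N(0,K)$ variables, independent of each other and of the fields. Put $V=(U+U')/\sqrt2+\xi/u$ and $V'=(U+U'')/\sqrt2+\xi'/u$. Then
$$E\overline\Pi^2=\sum_{i,j}P\big(V_i^*>u,\ (V')_j^*>u\big).$$
For a far pair, let $f_{ij}$ be the minimum of $\frac12u^2\Cov(U(z),U(z'))$ on $I_i\times I_j$, so that $|f_{ij}|\le K/2$. Let $(\xi_1,\xi_2)$ be a centered Gaussian vector, independent of $\widetilde U$, with variances $K$ and covariance $f_{ij}$. Compare the field equal to $V$ on $I_i$ and $V'$ on $I_j$ with the field equal to $\widetilde U+\xi_1/u$ on $I_i$ and $\widetilde U+\xi_2/u$ on $I_j$. Lemma \ref{compare}(i) and \eqref{prand} give, uniformly over far pairs,
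$$P\big(V_i^*>u,\ (V')_j^*>u\big)\ge E\,p(\xi_1)p(\xi_2)=m^{-2}\big((1-h)^2e^{K+f_{ij}}+o(1)\big).$$
Sum over far pairs, use \eqref{flat} and \eqref{conc}, and let $h\to0$. We obtain
$$\limsup_n\frac1{S^2}\iint_{s,s'\in[0,S],\ |s-s'|>\sqrt S}e^{f(s-s')/2}\,ds\,ds'\le1 .$$
On this domain $f$ is bounded, so $e^{f/2}\ge1+f/2+cf^2$ for some $c>0$. The strip $|s-s'|\le\sqrt S$ has area at most $2S^{3/2}$, and $|f|\le u^2$ there. It thus contributes $o(S^2)$ to the integrals of $1$, $f$ and $f^2$. Finally, the integral of $f(s-s')$ over $[0,S]^2$ is nonnegative, because $f$ is positive definite. Hence the integral of $f(s-s')^2$ is $o(S^2)$, which means that $Q_S(T)\to0$. $\Box$

\pf{Proof of Theorem \ref{rigid}} The strip $|s-s'|\le\sqrt S$ contributes $o(1)$ to $Q_S(T)$. By \eqref{cov}, it follows that
\begin{equation}\label{Qbound}
\limsup_{S\to\infty}Q_S(T)\le T^4\Big(\limsup_{t\to\infty}|\ddot\gamma(t)|\ln t\Big)^2 .
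\end{equation}
Together with Lemma \ref{criterion}, this proves (i).

In (ii), the equality $\G(X)=\G^*(X)$ follows from Lemma \ref{types}. Extend $X$ to a process with stationary increments on $\R$. For $T\in\R$ consider the operator
$$\mathcal A_T:L^2[0,S]\to L^2(\Omega),\qquad\mathcal A_T\varphi=\int_0^S\varphi(s)Z(s,T)\,ds .$$
The operator $\mathcal A_T^*\mathcal A_T$ has kernel $R_{|T|}(s-s')$. Hence $Q_S(|T|)^{1/4}$ equals $(S^{-1}\ln S)^{1/2}$ times the Schatten $4$-norm $(\operatorname{tr}(\mathcal A_T^*\mathcal A_T)^2)^{1/4}$ of $\mathcal A_T$. Now
$$Z(s,T+T')=Z(s,T)+Z(s+T,T'),$$
and the last process has the same covariance as $Z(\cdot,T')$. By the triangle inequality for the Schatten norm, the even function
$$Q(T)=\limsup_{S\to\infty}Q_S(|T|)^{1/4}$$
is subadditive on $\R$. By \eqref{Qbound}, $Q(T)\le C|T|$, so $Q$ is Lipschitz. Its zero set is therefore a closed subgroup of $\R$, that is, $\{0\}$, $T_0\mathbb Z$ or $\R$. By Lemma \ref{criterion}, $\G(X)$ is the positive part of this subgroup. $\Box$

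\pf{Proof of Proposition \ref{lattice}} The function $1/\ln(e+|t|)$ is a covariance by P\'olya's criterion, and hence so is $r$. We have $\dot\gamma(t)=\alpha t^{\alpha-1}+2\int_0^tr$, which is clearly positive if $\nu=0$. If $\nu>0$, the second mean value theorem gives $\int_0^tr\ge1-e^{-t}-\eps\min(t,1/\nu)$. For small $\eps$ this is positive for all $t>0$. The other conditions on $\gamma$ are immediate.

Put $e_\nu(t)=\int_0^te^{i\nu x}dx$. By \eqref{cov}, uniformly in $t,t'\in(0,T]$,
\begin{equation}\label{osc}
\Cov(Z(0,t),Z(v,t'))\ln v=\eps\operatorname{Re}\big(e^{i\nu v}\,\overline{e_\nu(t)}\,e_\nu(t')\big)+o(tt'),\qquad v\to\infty .
\end{equation}
Thus $Q_S(T)$ tends to $\eps^2T^4$ if $\nu=0$, and to $\eps^2|e_\nu(T)|^4/2$ if $\nu>0$. The claim follows from Lemma \ref{criterion}. $\Box$

\subsection{Beyond the critical rate}

Let $\X_0$ be the class of processes \eqref{form} for which $r$ has compact support and $\inf_{t>0}t^{1-\alpha}\dot\gamma(t)>\alpha/2$. It contains $B_\alpha$. Its members are admissible and satisfy $\ddot\gamma(t)\ln t\to0$.

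By a \emph{periodic covariance} we mean a continuous, even, positive definite function $\varrho$ with a period $N>0$ and with $\int_0^N\varrho>0$. Given $X\in\X_0$, such a $\varrho$, and a large number $A$, put $X^A=X+\int_0^\cdot\zeta_A$. Here $\zeta_A$ is an independent centered stationary Gaussian process with covariance
$$r_A(v)=\frac{\varrho(v)}{2\ln A}\Big(1-\frac{|v|}A\Big)_+ .$$

We claim that $X^A\in\X_0$ for large $A$. The function $\varrho$ is the sum of its mean $\bar\varrho>0$ and a function with a bounded primitive. Integration by parts gives $2\ln A\int_0^tr_A\ge\bar\varrho\min(t,A)/2-C$. So there is $t_1$ such that $\int_0^tr_A\ge0$ whenever $t,A\ge t_1$. For $t\le t_1$ we have $|\int_0^tr_A|\le\varrho(0)t_1^{2-\alpha}t^{\alpha-1}/(2\ln A)$. This proves the claim.

The effect of the perturbation is described by the following quantities. Let $\zeta_\varrho$ be a centered stationary Gaussian process with covariance $\varrho$, and put
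$$V_T(s)=\frac1{\sigma(T)}\int_s^{s+T}\zeta_\varrho,\qquad\beta_T^2=\Var V_T(0),\qquad\Xi_T=\frac1N\int_0^Ne^{V_T(s)-\beta_T^2/2}ds,$$
$$\Delta(T)=\Delta(X,\varrho;T)=\sup_{\lambda>0}\big(Ee^{-\lambda\Xi_T}-e^{-\lambda}\big).$$
The function $\Delta$ is continuous, because
\begin{equation}\label{laplace}
\sup_{\lambda>0}|e^{-\lambda x}-e^{-\lambda x'}|\le\min\big(1,|\ln(x/x')|\big),\qquad x,x'>0 .
\end{equation}

\begin{lem}\label{onestep}
Fix $X\in\X_0$ and a periodic covariance $\varrho$. If $A_n\to\infty$, $S_n\to\infty$ and $T_n\to T>0$, then
$$\limsup_nd_{S_n}(X^{A_n},T_n)\le\Delta(T).$$
If moreover $S_n=A_n/\ln A_n$, then $d_{S_n}(X^{A_n},T_n)\to\Delta(T)$.
\end{lem}

\pf{Proof} We drop the index from $A_n$ and $S_n$. Fix $x\in\R$. Let $v$ be the level $b_S(T_n)+x/a_S$ computed for $X^A$, and let $F_n(x)$ be the probability that $M_S(T_n)\le v$ for $X^A$. By \eqref{pert} and the continuity of $\K$, we have $S\mu(v)\to e^{-x}$. We shall prove that
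\begin{equation}\label{sandwich}
\Lambda(x)+o(1)\le F_n(x)\le E\exp(-e^{-x}\Xi_T)+o(1),
\end{equation}
with equality on the right when $S=A/\ln A$. The two bounding functions are continuous distribution functions and $F_n$ is monotone. These statements are therefore automatically uniform in $x$, and they imply the lemma. Note that $\Lambda(x)\le E\exp(-e^{-x}\Xi_T)$ by Jensen's inequality. Passing to subsequences, we may assume that $\ln S/\ln A\to\kappa\in[0,\infty]$.

\underline{Case $\kappa>2$:} Here $\sqrt S-A\to\infty$, so $\zeta_A$ does not contribute to the covariances between far blocks. With $X_n=X^A$ and $u=v$, we thus have $\Gamma_{ij}\to0$ uniformly over far pairs. Lemma \ref{transfer} with $W=0$ gives $F_n(x)\to\Lambda(x)$.

For $\kappa\le2$ we apply Lemma \ref{transfer} differently, with
$$X_n=X,\qquad u=v\,\sigma_A(T_n)/\sigma(T_n),\qquad\xi_n=u\zeta_A/\sigma(T_n),$$
where $\sigma_A^2$ is the variance function of $X^A$. Again $\Gamma_{ij}\to0$ uniformly over far pairs, and the probability in Lemma \ref{transfer} is exactly $F_n(x)$. Since $v^2\sim2\ln S$, we have $u^2-v^2\to\kappa\beta_T^2$. Hence $S\mu(u)\to e^{-x-\kappa\beta_T^2/2}$. The covariance function of $\xi_n$ is
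\begin{equation}\label{xicov}
t\mapsto\frac{\kappa_n}{\gamma(T)}\,\varrho(t)\Big(1-\frac{|t|}A\Big)_+,\qquad\text{where }\kappa_n\to\kappa .
\end{equation}
Writing $W(s)=W(s,T_n)$, we have $\Var W(0)\to\kappa\beta_T^2$, and so
$$F_n(x)=E\exp(-e^{-x}Y_n)+o(1),\qquad Y_n=\frac1S\int_0^Se^{W(s)-\Var W(0)/2}ds .$$
Since $EY_n=1$, Jensen's inequality gives the lower bound in \eqref{sandwich}.

\underline{Case $1<\kappa\le2$:} The variables $W(s)$ and $W(s')$ are independent when $|s-s'|>A+T_n$. Hence $\Var Y_n=O(A/S)\to0$, and $F_n(x)\to\Lambda(x)$.

\underline{Case $\kappa\le1$:} For $0\le j<\lfloor S/N\rfloor$ let $Y_{n,j}$ be the average of the same integrand over $[jN,(j+1)N]$. These variables are identically distributed, and their arithmetic mean differs from $Y_n$ by $o(1)$ in $L^1$. By convexity,
$$F_n(x)\le E\exp(-e^{-x}Y_{n,0})+o(1).$$
By \eqref{xicov}, the finite-dimensional laws of $W$ converge to those of $\sqrt\kappa\,V_T$, and $\|W(s)-W(s')\|_2\le C|s-s'|$. Approximation by Riemann sums shows that $Y_{n,0}$ converges in law to
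$$\frac1N\int_0^Ne^{\sqrt\kappa V_T(s)-\kappa\beta_T^2/2}ds .$$
Let $V_T'$ be an independent copy of $V_T$. The last variable is the conditional expectation, given $V_T$, of the copy of $\Xi_T$ built from $\sqrt\kappa\,V_T+\sqrt{1-\kappa}\,V'_T$. Jensen's inequality gives the upper bound in \eqref{sandwich}.

Finally let $S=A/\ln A$, so that $\kappa=1$. By \eqref{xicov} and periodicity, $E(W(s+jN)-W(s))^2=O(S/A)\to0$ uniformly for $jN\le S$. Hence $E|Y_n-Y_{n,0}|\to0$, and $Y_n$ converges in law to $\Xi_T$. $\Box$

\medskip
We now repeat this perturbation on widely separated scales.

\begin{lem}\label{glue}
Put $X^{(0)}=B_\alpha$ and $A_0=3$. At step $k\ge1$ let $\varrho_k$ be any periodic covariance, which may depend on $X^{(k-1)}$, and put $\Delta_k(T)=\Delta(X^{(k-1)},\varrho_k;T)$. One can successively choose $A_k\ge\max(\varrho_k(0),A_{k-1}^2)$ so that the processes $X^{(k)}=(X^{(k-1)})^{A_k}$, built with $\varrho_k$, belong to $\X_0$ and converge to a process $X\in\X(\alpha,\omega)$ with
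$$\limsup_{S\to\infty}d_S(X,T)=\limsup_{k\to\infty}\Delta_k(T)\qquad\text{for all }T>0 .$$
\end{lem}

\pf{Proof} Let $J_k=[1/k,k]$. By Lemma \ref{onestep}, the compactness of $J_k$ and the continuity of $\Delta_k$, there is $L_k\ge A_{k-1}$ such that $(X^{(k-1)})^A\in\X_0$ and
\begin{equation}\label{g1}
d_S\big((X^{(k-1)})^A,T\big)\le\Delta_k(T)+2^{-k}\qquad\text{for all }A,S\ge L_k,\ T\in J_k .
\end{equation}
Write $r_k$ for the covariance added at step $k$. Choose $A_k\ge\max(\varrho_k(0),A_{k-1}^2)$ so large that $S_k:=A_k/\ln A_k\ge L_k$ and
\begin{align}
&d_{S_k}(X^{(k)},T)\ge\Delta_k(T)-2^{-k}&&\text{for }T\in J_k,\label{g2}\\
&|d_S(X^{(k)},T)-d_S(X^{(k-1)},T)|\le2^{-k}&&\text{for }2\le S\le L_k,\ T\in J_k,\label{g3}\\
&r_k(0)\le2^{-k},\qquad|r_k(v)|\ln v\le2^{-k}\omega(v)&&\text{for }v\ge1 .\label{g4}
\end{align}
Condition \eqref{g2} can be met by the second part of Lemma \ref{onestep}. Condition \eqref{g3} can be met by \eqref{cont}: as $A_k\to\infty$, the normalized maxima for $X^{(k)}$ converge in probability to those for $X^{(k-1)}$, uniformly in the stated range. For \eqref{g4}, note that $|r_k(v)|\ln v\le\varrho_k(0)$ for every choice of $A_k$. This is at most $2^{-k}\omega(v)$ outside a bounded set of $v$. On that set, $r_k\to0$ uniformly as $A_k\to\infty$.

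The series $r=\sum_kr_k$ converges uniformly. Its sum is a continuous covariance that vanishes at infinity and satisfies $|r(v)|\ln v\le\omega(v)$. The corresponding process \eqref{form} is the limit $X$ of the $X^{(k)}$, locally uniformly in probability. It satisfies $\dot\gamma(t)\ge\alpha t^{\alpha-1}/2$, so $X\in\X(\alpha,\omega)$.

By \eqref{cont}, $d_S(X^{(k)},T)\to d_S(X,T)$ for fixed $S$ and $T$. Summing \eqref{g3} over the steps after the $k$-th gives
$$|d_S(X,T)-d_S(X^{(k)},T)|\le2^{-k},\qquad2\le S\le L_{k+1},\ T\in J_k .$$
Since $L_k\le S_k\le L_{k+1}$, it follows from \eqref{g1} and \eqref{g2} that
$$\Big|\max_{L_k\le S\le L_{k+1}}d_S(X,T)-\Delta_k(T)\Big|\le2^{1-k},\qquad T\in J_k .$$
This proves the lemma, as $L_k\to\infty$. $\Box$

\medskip
The key step is that $\Delta$ can approximate any continuous function of the window.

\begin{lem}\label{rem}
Let $X\in\X_0$, let $J\subset(0,\infty)$ be a compact interval, let $\phi:J\to[0,1]$ be continuous, and let $\eps>0$. There is a periodic covariance $\varrho$ such that $|\Delta(X,\varrho;T)-\phi(T)|\le\eps$ for all $T\in J$.
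\end{lem}

\pf{Proof} The function
$$H(x)=\sup_{\lambda>0}(e^{-\lambda x}-e^{-\lambda})=(1-x)x^{x/(1-x)}$$
is a decreasing homeomorphism of $(0,1)$ onto itself. We can therefore choose a smooth even function $\psi$, with compact support in $\R\setminus\{0\}$, such that $y(T)=\psi(T)/(2\gamma(T))$ satisfies $|H(\Phi(y(T)))-\phi(T)|\le\eps/2$ on $J$. By \eqref{laplace}, it suffices to construct periodic covariances, indexed by a parameter $\beta\to\infty$, for which
\begin{equation}\label{goal}
\Xi_T\to\Phi(y(T))\quad\text{in probability, uniformly in }T\in J .
\end{equation}
All estimates below are uniform in $T\in J$.

\underline{Step 1: the covariance.} We have
$$\gamma(t)=\int_\R(1-\cos\nu t)f(\nu)\,d\nu,\qquad f(\nu)=C_\alpha|\nu|^{-1-\alpha}+2\nu^{-2}\hat r(\nu),$$
where $C_\alpha>0$ and $\hat r\ge0$ is the spectral density of $r$. Write $\psi(t)=\int_\R\cos(\nu t)\hat\psi(\nu)\,d\nu$, where $\hat\psi$ is real, even and rapidly decreasing. For large $\beta$ the function $f_\beta=f+\hat\psi/\beta$ lies between $f/2$ and $2f$. Since $\psi(0)=0$,
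$$\int_\R(1-\cos\nu t)f_\beta(\nu)\,d\nu=\gamma(t)-\psi(t)/\beta .$$
Put $\ell=\beta^{2/\alpha}$, $L=\beta^2\ell^2$ and $N=e^{\beta^2/2}$, and define
$$\varrho_0(v)=\frac12\Big(1-\frac{|v|}L\Big)_+\int_{|\nu|\le\ell}\cos(\nu v)\,\nu^2f_\beta(\nu)\,d\nu,\qquad\varrho(v)=\beta^2\sum_{j\in\mathbb Z}\varrho_0(v+jN).$$
The function $\varrho_0$ is continuous and supported in $[-L,L]$, and $\varrho_0(0)=O(\ell^2)$. Its Fourier transform is a positive multiple of the convolution of a Fej\'er kernel with $\nu^2f_\beta(\nu)\mathbf 1_{\{|\nu|\le\ell\}}$, and so is strictly positive. Thus $\varrho$ has positive Fourier coefficients and is a periodic covariance.

For large $\beta$ we have $\varrho=\beta^2\varrho_0$ on $[-T,T]$. We use the identity $\frac12\nu^2\int_0^T\!\int_0^T\cos\nu(s-s')\,ds\,ds'=1-\cos\nu T$ and the bound $\int_{|\nu|>\ell}f=O(\ell^{-\alpha})$. They give
$$\int_0^T\!\!\int_0^T\varrho_0(s-s')\,ds\,ds'=\gamma(T)-\frac{\psi(T)}\beta+O(\ell^{-\alpha})+O(\ell^2/L).$$
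Both error terms are $O(\beta^{-2})$. Therefore $\beta_T^2=\beta^2-2\beta y(T)+O(1)$, that is,
\begin{equation}\label{temp}
\beta_T=\beta-y(T)+O(1/\beta).
\end{equation}

\underline{Step 2: truncation.} We use the usual truncation argument for the random energy model. Put $\overline V=V_T/\beta_T$, fix $\eta>0$, and let
$$\Xi^\pm=\frac1N\int_0^Ne^{\beta_T\overline V(s)-\beta_T^2/2}\,\mathbf 1_{\{\overline V(s)\le\beta\pm\eta\}}\,ds .$$
Then $\Xi^-\le\Xi^+$, and \eqref{temp} gives
$$E\Xi^\pm=\Phi(\beta\pm\eta-\beta_T)=\Phi(y(T)\pm\eta)+o(1).$$
The stationary process $\overline V$ has unit variance. Its second spectral moment is at most $4\varrho(0)/(\gamma(T)\beta_T^2)=O(\ell^2)$. By Rice's formula for the mean number of upcrossings,
$$P(\Xi_T\ne\Xi^+)\le\Psi(\beta+\eta)+CN\ell e^{-(\beta+\eta)^2/2}=O(\ell e^{-\beta\eta})\to0 .$$
The integrand of $\Xi^-$ has mean at most $1$ and is bounded by $e^{\beta_T(\beta-\eta)-\beta_T^2/2}\le e^{(\beta-\eta)^2/2}$. Its values at $s$ and $s'$ are independent when the distance from $s-s'$ to $N\mathbb Z$ exceeds $L+T$. Hence
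$$\Var\Xi^-\le\frac{2(L+T)}Ne^{(\beta-\eta)^2/2}=O(Le^{-\beta\eta})\to0 .$$
Finally, $E(\Xi^+-\Xi^-)\le\eta+o(1)$. Since $\eta$ is arbitrary, \eqref{goal} follows. $\Box$

\pf{Proof of Theorem \ref{universal}} Assume (a). At step $k$ of Lemma \ref{glue}, use Lemma \ref{rem} to choose $\varrho_k$ with $|\Delta_k-\phi_k|\le2^{-k}$ on $[1/k,k]$. This gives (c), which trivially implies (b). If (b) holds, then (a) holds with
$$\phi_k(T)=\max_{k+1\le S\le k+2}d_S(X,T).$$
These functions are continuous because $d_S(X,T)$ is jointly continuous. The last assertion follows from Lemma \ref{hahn}, since $\G(X)$ is the zero set of $D$. $\Box$

\pf{Proof of Theorem \ref{groups}} Apply Lemma \ref{glue} with
$$\varrho_k(v)=(2\pi\nu_k)^2\cos(2\pi\nu_kv)+1/k ,$$
which has period $1/\nu_k$. Let $\sigma_k^2$ be the variance function of $X^{(k)}$, so that $\sigma_k(T)\to\sigma(T)>0$. At step $k$ the process $V_T$ has the law of
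$$z_k\big(\xi_1\cos2\pi\nu_ks+\xi_2\sin2\pi\nu_ks\big)+\frac{T\xi_3}{\sqrt k\,\sigma_{k-1}(T)},\qquad z_k=\frac{2|\sin\pi\nu_kT|}{\sigma_{k-1}(T)},$$
where $\xi_1,\xi_2,\xi_3$ are independent standard normal variables. The sequence $z_k$ is bounded. Along a subsequence on which $z_k\to z$, the variables $\Xi_T$ converge in law to
$$\frac1{2\pi}\int_0^{2\pi}\exp\big(z(\xi_1\cos s+\xi_2\sin s)-z^2/2\big)\,ds .$$
This variable is positive, has mean one, and is constant only if $z=0$. By \eqref{laplace} and strict convexity, $\Delta_k(T)\to0$ if and only if $z_k\to0$. This identifies $\G(X)$.

Next let $t,t'\le T<v$. The contribution of step $k$ to $\Cov(Z(0,t),Z(v,t'))$ is $\int_0^t\!\int_0^{t'}r_k(v+y-x)\,dy\,dx$. It vanishes if $A_k<v-T$. The triangular factor in $r_k$ differs by at most $T/A_k$ from its value at $v$. So the contribution is always bounded in absolute value by
$$\frac{4+T^2+\varrho_k(0)T^3/A_k}{2\ln A_k}\le\frac{4+T^2+T^3}{2\ln A_k}.$$
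Since $\ln A_k\ge2\ln A_{k-1}$, the sum of these bounds over all $k$ with $A_k\ge v-T$ is $O(1/\ln v)$. The fBm contributes $O(v^{\alpha-2})$. Thus $\delta_T(v)=O(1/\ln v)$, and Lemma \ref{types} gives $\G^*(X)=\G(X)$. $\Box$

\pf{Proof of Proposition \ref{rational}} Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Apply Theorem \ref{groups} to the sequence that lists the numbers $j\cdot n!$, $1\le j\le n+1$, for $n=1,2,\dots$ in turn. If $T$ is rational, then $\nu_kT$ is eventually an integer. Conversely, suppose that $\|\nu_kT\|\to0$. For large $n$ we then have $\|j\,n!\,T\|<1/4$ for all $j\le n+1$, and induction on $j$ gives $\|j\,n!\,T\|=j\|n!\,T\|$. Thus $\|(n+1)!\,T\|=(n+1)\|n!\,T\|$ for all large $n$. This forces $\|n!\,T\|=0$, so $T$ is rational.

Now let $G$ be a countable subgroup of $\R$ containing some $T_0>0$. B\'ir\'o, Deshouillers and S\'os (2001) proved that every countable subgroup of $\R/\mathbb Z$ has the form $\{x:\|n_kx\|\to0\}$ for a sequence of positive integers $n_k$. Apply this to $(T_0^{-1}G)/\mathbb Z$, and take $\nu_k=n_k/T_0$ in Theorem \ref{groups}. $\Box$

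\section{Appendix}

The first lemma collects two standard consequences of Gaussian comparison. Let $V,V'$ be independent continuous centered Gaussian fields on a finite disjoint union of compact rectangles $I_j$, with covariance functions $\Sigma,\Sigma'$. Assume that $V$ and $V'$ have the same law on each $I_j$.

\begin{lem}\label{compare}
(i) If $i\ne j$ and $\Sigma\le\Sigma'$ on $I_i\times I_j$, then for every $v$,
$$P\big(V_i^*>v,\ V_j^*>v\big)\le P\big((V')_i^*>v,\ (V')_j^*>v\big).$$

(ii) Let $g_j:\R\to[0,1]$ be smooth functions with bounded first and second derivatives. Put $V^\theta=\sqrt\theta\,V+\sqrt{1-\theta}\,V'$ and $G(\theta)=E\prod_jg_j((V^\theta)_j^*)$. Then
$$|G(1)-G(\theta)|\le\sum_{i<j}\max_{I_i\times I_j}|\Sigma-\Sigma'|\int_\theta^1E\big|g_i'((V^\vartheta)_i^*)\,g_j'((V^\vartheta)_j^*)\big|\,d\vartheta .$$
\end{lem}

\pf{Proof} (i) The left side equals $1-P(V_i^*\le v)-P(V_j^*\le v)+P(\max_{I_i\cup I_j}V\le v)$. Apply Slepian's inequality to the last term.

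(ii) Replace each $I_j$ by a finite subset, and each maximum $\max_zx_z$ by $k^{-1}\ln\sum_ze^{kx_z}$, whose gradient is a probability vector. Let $\varphi$ be the resulting product. Gaussian integration by parts gives
$$\frac d{d\vartheta}E\varphi(V^\vartheta)=\frac12\sum_{z,z'}(\Sigma-\Sigma')(z,z')\,E\,\partial_z\partial_{z'}\varphi(V^\vartheta).$$
Terms with $z,z'$ in the same rectangle vanish. For $i\neq j$, the sum of $|\partial_z\partial_{z'}\varphi|$ over $z\in I_i$ and $z'\in I_j$ is at most $|g_i'g_j'|$, evaluated at the smoothed maxima. Integrate in $\vartheta$, let $k\to\infty$, and let the finite sets increase to dense ones. Both limits are justified by bounded convergence. $\Box$

\medskip
The second lemma is a form of the theorem of Hahn (1919) and Sierpi\'nski (1921) on sets of convergence.

\begin{lem}\label{hahn}
A set $\mathcal E\subset(0,\infty)$ is $F_{\sigma\delta}$ if and only if $\mathcal E=\{T:\phi_k(T)\to0\}$ for some continuous functions $\phi_k:(0,\infty)\to[0,1]$.
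\end{lem}

\pf{Proof} The set $\{\phi_k\to0\}=\bigcap_l\bigcup_n\bigcap_{k\ge n}\{\phi_k\le1/l\}$ is $F_{\sigma\delta}$. Conversely, let $\mathcal E=\bigcap_l\bigcup_nF_{l,n}$, where the sets $F_{l,n}$ are closed and increase with $n$. For each $(l,n)$ choose continuous functions $\psi_{l,n,i}:(0,\infty)\to[0,1]$, $i\ge1$, that vanish on $F_{l,n}$ and have the following property: at each point outside $F_{l,n}$, only finitely many are nonzero and at least one equals $1$. Such functions are obtained from a locally finite cover of the complement of $F_{l,n}$.

Let $(\phi_k)$ enumerate all the functions $\psi_{l,n,i}/l$. At a point of $\mathcal E$, only finitely many $\psi_{l,n,i}$ are nonzero for each $l$, so $\phi_k\to0$. At a point outside $\mathcal E$, there is an $l$ such that $\phi_k=1/l$ for infinitely many $k$. $\Box$

\begin{thebibliography}{99}\small

\bibitem{Be} Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. {\it Ann. Math. Statist.} 35, 502--516.

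\bibitem{BDS} B\'ir\'o, A., Deshouillers, J.-M. and S\'os, V.T. (2001). Good approximation and characterization of subgroups of $\R/\mathbb Z$. {\it Studia Sci. Math. Hungar.} 38, 97--113.

\bibitem{BKL} Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. {\it Ann. Probab.} 30, 605--651.

\bibitem{C05} Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem{C14} Chatterjee, S. (2014). {\it Superconcentration and Related Topics}. Springer.

\bibitem{DHJ} D\c{e}bicki, K., Hashorva, E. and Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. {\it Ann. Probab.} 44, 984--1012.

\bibitem{De} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. {\it Phys. Rev. B} 24, 2613--2626.

\bibitem{Ha} Hahn, H. (1919). \"Uber die Menge der Konvergenzpunkte einer Funktionenfolge. {\it Arch. Math. Phys.} 28, 34--45.

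\bibitem{HT} Hashorva, E. and Tan, Z. (2013). Large deviations of Shepp statistics for fractional Brownian motion. {\it Statist. Probab. Lett.} 83, 2242--2247.

\bibitem{LLR78} Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1978). Conditions for the convergence in distribution of maxima of stationary normal processes. {\it Stochastic Process. Appl.} 8, 131--139.

\bibitem{LLR83} Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). {\it Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem{LM} Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

\bibitem{MY} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. {\it Stochastic Process. Appl.} 3, 1--18.

\bibitem{Ne} Nelson, E. (1973). The free Markoff field. {\it J. Funct. Anal.} 12, 211--227.

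\bibitem{Pi} Pickands, J., III (1969). Asymptotic properties of the maximum in a stationary Gaussian process. {\it Trans. Amer. Math. Soc.} 145, 75--86.

\bibitem{Pit} Piterbarg, V.I. (1996). {\it Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.

\bibitem{Si} Sierpi\'nski, W. (1921). Sur l'ensemble des points de convergence d'une suite de fonctions continues. {\it Fund. Math.} 2, 41--49.

\bibitem{Tan} Tan, Z. (2017). Limit laws on extremes of non-homogeneous Gaussian random fields. {\it J. Appl. Probab.} 54, 811--832; arXiv:1501.04422.

\bibitem{TZ} Tan, Z. and Zheng, S. (2019). Extremes of a type of locally stationary Gaussian random fields with applications to Shepp statistics. arXiv:1910.03794.

\bibitem{Zh} Zholud, D. (2008). Extremes of Shepp statistics for the Wiener process. {\it Extremes} 11, 339--351.

\end{thebibliography}

\end{document}
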